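\documentclass{svproc}

\usepackage{bbm}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tO}{\widetilde{O}}
\allowdisplaybreaks

\begin{document}
\mainmatter

\title{Optimal Coresets for Generalized Clustering in Metric Spaces of Bounded VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Buchin and Rohde derived coresets for clustering polygonal curves from a general principle: $k$-median has small $\eps$-coresets whenever the metric balls have bounded VC dimension $D$. We determine how small coresets can be under this assumption. For sums of $z$-th powers of distances and $D\ge 4\log(1/\eps)$, the optimal size is $kD\eps^{-2}\min\{k^{(z-1)/(z+1)},\eps^{1-z}\}$, up to logarithmic factors. For large $k$ this proves a conjecture of Cohen-Addad et al., and for smaller $k$ and $z>1$ it improves their upper bound polynomially. We also find the optimal size under capacity constraints. These are free for $k$-median and can cost a polynomial factor for every $z>1$. When $k$ and $D$ are constants, we show that the quadratic dependence on $\eps^{-1}$ is unnecessary: the optimal size is $\eps^{-2D/(D+1)}$, up to logarithmic factors. All lower bounds allow coresets to use arbitrary points of the space. Finally, we save a factor of $\eps^{-1}$ in the coreset size for $(k,\ell)$-means clustering under the Fr\'echet distance, even with capacities.
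\end{abstract}

\section{Introduction}

A large clustering instance can often be replaced by a small weighted set on which every choice of centers has the same cost, up to a factor of $1\pm\eps$. Such a set is called an $\eps$-coreset. Its size governs the time and space of everything that is computed afterwards, and much effort has gone into finding the optimal size in Euclidean, doubling and finite metrics.

Polygonal curves under the Fr\'echet distance fall into none of these classes. To handle them, Buchin and Rohde~\cite{BR} considered \emph{generalized} $k$-median clustering, in which inputs and centers come from two subsets of an arbitrary metric space. They showed that one combinatorial assumption suffices for small coresets, namely that the metric balls have bounded VC dimension $D$. The assumption is a weak one, since it only restricts how a center separates the input at one radius at a time. It holds for several distances between curves and for the shortest-path metrics of minor-free graphs.

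What this assumption yields is only partly understood. For $k$-median, size roughly $kD\eps^{-2}$ suffices, and this is tight for finite metrics, where $D$ grows with $\eps^{-1}$~\cite{CDRSS}. For $k$-means, the known upper and lower bounds differ by a factor of $\min\{k,\eps^{-1}\}$. For capacitated $k$-median, size roughly $k\eps^{-2}$ times a dimension has been obtained under a stronger assumption~\cite{Price}. For constant $k$ and $D$, the lower bound from finite metrics does not apply.

In this work we give matching upper and lower bounds in all three situations. We write $\tO$ to hide factors polylogarithmic in $k$, $D$ and $\eps^{-1}$.

\subsection{Related Work}

Chen~\cite{Chen} constructed coresets by sampling from rings around the centers of an approximate solution. Langberg and Schulman~\cite{LS} and Feldman and Langberg~\cite{FL} developed sensitivity sampling, whose analysis needs the VC dimension of balls under individually scaled distances. Buchin and Rohde~\cite{BR} used ordinary balls instead and obtained size $\tO(k^2D\eps^{-2}\log n)$ for $n$ inputs. They asked for coresets of weighted sets of curves, and for a bound on the scaled VC dimension under the Fr\'echet distance. Braverman et al.~\cite{BCJ} removed the dependence on $n$, and their framework also covers capacities and fairness.

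Cohen-Addad et al.~\cite{CDRSS} proved the bound $\tO(kD\eps^{-2}\min\{k,\eps^{1-z}\})$ for $(k,z)$-clustering, in which distances are raised to the power $z$. They conjectured that there are metrics and ranges of $k$ and $\eps$ for which no construction does better. For curves of complexity $m$ in $\mathbb{R}^d$ and centers of complexity $\ell$, their result gives $\tO(kd\ell\eps^{-z-1}\log m)$. Munteanu et al.~\cite{MRSS} obtained the dimension-free bound $\tO(k\ell^2\eps^{-z-2}\log^2 m)$.

Cohen-Addad et al.~\cite{CLSS} introduced chaining to the analysis of clustering coresets and proved lower bounds from set systems of high discrepancy. Huang et al.~\cite{HLW} proved tight Euclidean lower bounds with solutions that leave a few clusters far from all centers. Our lower bounds use both ideas. Recently, Hu et al.~\cite{HHLX} gave tight bounds for Euclidean and doubling metrics.

Prabhu et al.~\cite{PSSW} analyzed capacitated coresets through the dual of the assignment problem, as we do. In~\cite[Theorem 8.2]{Price}, capacitated $k$-median coresets of size $\tO(kq\eps^{-2})$ are obtained, where $q$ is the pseudodimension of the distance functions. This parameter allows a different radius for every input, and it can be unbounded when $D$ is constant.

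\subsection{Our Contributions}

Throughout, $z\ge1$ is a real constant and $\eps$ is smaller than a constant depending on $z$. We let
\[
\Phi=\min\{k^{\frac{z-1}{z+1}},\eps^{1-z}\},\qquad
\Psi=\begin{cases}\min\{k,\eps^{-1}\}^{z-1}, & z\le 2,\\ \eps^{2-z}\min\{k,\eps^{-1}\}, & z\ge2.\end{cases}
\]

\begin{theorem}\label{theo:main}
If the metric balls have VC dimension at most $D$, every weighted input has an $\eps$-coreset for $(k,z)$-clustering of size $\tO(kD\eps^{-2}\Phi)$. For every $k$ and every $D\ge4\log(1/\eps)$, some such input requires size $\Omega(kD\eps^{-2}\Phi/\log(1/\eps))$. If $k\ge\eps^{-z-1}$, then for every $D\ge6$ some input requires size $\Omega(kD\eps^{-z-1})$.
\end{theorem}

The last statement proves the conjecture from~\cite{CDRSS}. For $k$-means, the optimal size is about $\min\{k^{4/3}D\eps^{-2},kD\eps^{-3}\}$, where the previous upper bound had $k^2$ in place of $k^{4/3}$.

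\begin{theorem}\label{theo:cap}
For $k\ge2$, \cref{theo:main} holds for capacitated $\eps$-coresets with $\Psi$ in place of $\Phi$. Its last statement then holds for all $k\ge\eps^{-1}$.
\end{theorem}

Thus capacitated $k$-median has coresets of size $\tO(kD\eps^{-2})$, the same as without capacities. Capacitated $k$-means needs about $\min\{k^2D\eps^{-2},kD\eps^{-3}\}$ points. One sampling algorithm attains all these upper bounds.

Next we turn to the setting of~\cite{BR}, in which $k$ is a constant.

\begin{theorem}\label{theo:const}
For all constants $k,D\ge1$, the optimal worst-case size of $\eps$-coresets for $(k,z)$-clustering under VC dimension $D$ is $\eps^{-2D/(D+1)}$, up to factors polylogarithmic in $\eps^{-1}$.
\end{theorem}

Finally, for curves we can avoid the worst case of \cref{theo:main,theo:cap}.

\begin{theorem}\label{theo:frechet}
Weighted sets of polygonal curves of complexity at most $m$ in $\mathbb{R}^d$ have capacitated $\eps$-coresets of size $\tO(kd\ell\eps^{-\max\{2,z\}}\log m)$ under the Fr\'echet distance, for centers of complexity at most $\ell$.
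\end{theorem}

The exponents in \cref{theo:main,theo:cap} have a common cause. Consider $j$ clusters of radius $1$ and a center at distance about $R$ from them. The center can meet the clusters at $\min\{j,R\}$ well separated radii, and the VC dimension does not relate its behavior at different radii. So it acts like a center of dimension $D\min\{j,R\}$. We show that this leads to size $kD\eps^{-2}R^{z-2}\min\{j,R\}$. Without capacities, only about $k/R^z$ clusters can be that far away before the cost increases. With capacities, every cluster can send a $1/R^z$ fraction of its weight to far centers, so $j$ can be about $k$. Maximizing over $R\le1/\eps$ gives $\Phi$ and $\Psi$.

\Cref{theo:main,theo:cap} will follow from \cref{theo:upper,theo:lower}, and \cref{theo:const} from \cref{theo:constupper,theo:constlower}.

\subsection{Organization}

\Cref{sec:upper} contains the algorithm and its analysis, and \cref{sec:lower} the matching lower bounds. We treat constant $k$ and $D$ in \cref{sec:const} and the Fr\'echet distance in \cref{sec:frechet}.

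\section{Coresets for Generalized $(k,z)$-Clustering in Metric Spaces}
\label{sec:upper}

Let $(X,\rho)$ be a metric space and $Y,Z\subseteq X$. We regard a weighted set as a measure $\mu$ with finite support and write $\mu(f)=\sum_\tau\mu(\tau)f(\tau)$. Logarithms are binary, $[k]=\{1,\dots,k\}$, and hidden constants may depend on $z$.

\begin{definition}
An input is a measure $\mu$ with finite support $T\subseteq Y$. For $C=(c_1,\dots,c_k)\in Z^k$ let $\rho(\tau,C)=\min_t\rho(\tau,c_t)$ and $\cost(\mu,C)=\sum_\tau\mu(\tau)\rho(\tau,C)^z$. For capacities $\kappa\in\mathbb{R}_{\ge0}^k$ with sum $\mu(T)$, let $\cost(\mu,C,\kappa)$ be the minimum of $\sum_{\tau,t}\pi(\tau,t)\rho(\tau,c_t)^z$ over all assignments $\pi\ge0$ with $\sum_t\pi(\tau,t)=\mu(\tau)$ and $\sum_\tau\pi(\tau,t)=\kappa_t$.
\end{definition}

\begin{definition}
A finitely supported measure $\nu$ on $X$ is an $\eps$-coreset of $\mu$ if $|\cost(\nu,C)-\cost(\mu,C)|\le\eps\cost(\mu,C)$ for all $C\in Z^k$. It is a capacitated $\eps$-coreset if it has the same total weight as $\mu$ and the corresponding inequality holds for all $C$ and $\kappa$. Its size is the cardinality of its support.
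\end{definition}

A capacitated coreset preserves the cost under any constraint on the weights of the clusters, as one sees by minimizing over the feasible $\kappa$.

A set is shattered by a family of ranges if each of its subsets is its intersection with some range. Such an intersection is called a trace. The VC dimension is the largest size of a shattered set. By the Sauer--Shelah lemma, a family of VC dimension $D$ has at most $(n+1)^D$ traces on $n$ points.

\begin{definition}\label{def:vc}
By $D\ge1$ we denote an upper bound on the VC dimension of the balls $\{\tau\in Y\mid\rho(\tau,c)<r\}$, where $c\in Z$ and $r\ge0$. By $D_s\ge1$ we denote an upper bound, valid for every fixed $v\colon Y\to\mathbb{R}_{>0}$, on the VC dimension of the scaled balls $\{\tau\in Y\mid v(\tau)\rho(\tau,c)<r\}$.
\end{definition}

\subsection{Rings and Sampling}
\label{subsec:rings}

Let $a_1,\dots,a_k\in X$ be a constant factor approximation without capacities. That is, its cost $\Delta$ is $O(\cost(\mu,C))$ for all $C\in Z^k$. The best $k$ points of $T$ have this property. If $\Delta=0$, then $|T|\le k$, so we assume $\Delta>0$. Partition $T$ into the Voronoi cells $V_i$ of the $a_i$, breaking ties arbitrarily and discarding empty cells. Let $W_i$ be the weight and $\Delta_i$ the cost of $V_i$.

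Let $s_i$ be the least integer power of two with $s_i^z\ge(2\Delta_i+\Delta/k)/W_i$. The \emph{scale} $s(\tau)$ of $\tau\in V_i$ is the least integer power of two that is at least $\max\{s_i,\rho(\tau,a_i)\}$. We put $u(\tau)=s(\tau)^z$, $U=\mu(u)$ and $U_G=\mu(u\one_G)$ for $G\subseteq T$. A \emph{ring} is a non-empty set consisting of all points of one cell that have a given scale. The ring $I_i\subseteq V_i$ of scale $s_i$ is the \emph{core} of $V_i$. The definitions and Markov's inequality give
\begin{equation}\label{eq:basic}
\Delta\le U\le2^{z+2}\Delta,\qquad \mu(I_i)\ge W_i/2,\qquad W_is_i^z\ge\Delta/k.
\end{equation}
Let $O_i=\{\tau\in V_i\mid u(\tau)>2^{z+3}ks_i^z/\eps\}$. The rings that are not contained in any $O_i$ are \emph{inner}. The inner rings and the non-empty sets $O_i$ are the \emph{parts} of $T$. There are $O(k\log(k/\eps))$ parts, and the parameter $N$ below will be at least their number.

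\begin{algorithm}[H]
\caption{Coresets for Generalized $(k,z)$-Clustering}\label{algo}
\begin{algorithmic}[1]
\Procedure{Coreset}{$\mu,a_1,\dots,a_k,\eps,N$}
\State $\tilde\mu\gets0$
\For{every part $G$}
\State draw $n_G=\lceil NU_G/U\rceil$ points of $G$ independently, $\tau$ with probability $\mu(\tau)u(\tau)/U_G$
\State for every draw $\tau$, add $U_G/(n_Gu(\tau))$ to $\tilde\mu(\tau)$
\EndFor
\State $\hat\mu\gets\tilde\mu$, with the weights in each $I_i$ multiplied by $1+(\mu(O_i)-\tilde\mu(O_i))/\mu(I_i)$
\State \Return $\hat\mu$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The algorithm evaluates $k|T|$ distances and makes at most $2N$ draws.

\begin{lemma}\label{lem:mass}
We have $(1-\eps)\tilde\mu\le\hat\mu\le(1+\eps)\tilde\mu$. The measures $\mu$ and $\hat\mu$ agree on the weight of every inner ring other than the cores, on the weight of every $I_i\cup O_i$, and on every function $u\one_{O_i}$. Both $\nu\in\{\mu,\hat\mu\}$ satisfy $\nu(u)\le2U$ and $\nu(O_i)\le2\eps\nu(I_i)$.
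\end{lemma}
\begin{proof}
For every part, $\tilde\mu(u\one_G)=U_G$. As $u$ is constant on rings, $\tilde\mu(G)=\mu(G)$ for inner rings. By \eqref{eq:basic}, both $\mu(O_i)$ and $\tilde\mu(O_i)$ are at most $\eps U/(2^{z+3}ks_i^z)\le\eps W_i/2$. Hence the factor applied to $I_i$ lies in $[1-\eps,1+\eps]$, and by its definition it restores the weight of $I_i\cup O_i$. The last two bounds follow, because $\nu(I_i)\ge(1-\eps)W_i/2$.
\qed\end{proof}

\subsection{Layers}

Fix $C\in Z^k$ and \emph{prices} $y\in\mathbb{R}^k$, and let
\[ f(\tau)=\min_{t\in[k]}\bigl(\rho(\tau,c_t)^z+y_t\bigr). \]
The prices will be dual variables of the capacities, and zero if there are none. We approximate $f$ by a function that $\hat\mu$ preserves exactly, minus a sum of non-negative layers. The $R$-th layer records what $\tau$ gains from centers at distance about $Rs(\tau)$. It turns out that this layer only needs to be estimated with relative error $\eps R$.

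For an inner ring $G$ let $b_G=\max_{\tau\in G}f(\tau)$. Define $\bar f=b_G$ on $G$, and $\bar f=b_{I_i}+4^zu$ on $O_i$. By \cref{lem:mass},
\begin{equation}\label{eq:exact}
\mu(\bar f)=\hat\mu(\bar f).
\end{equation}
A point $\tau\in V_i$ is within distance $2s(\tau)$ of all points of its own ring and of $I_i$. Together with $a^z+b^z\le(a+b)^z$, this gives
\begin{equation}\label{eq:ceiling}
\bar f(\tau)\le\bigl(\rho(\tau,c_t)+6s(\tau)\bigr)^z+y_t\qquad\text{for all }\tau\in T,\ t\in[k].
\end{equation}
The \emph{levels} are $R=1,2,4,\dots,R^\ast$, where $R^\ast$ is the largest power of two that is at most $1/(3\eps)$. We put $f_{1/2}=\bar f$ and
\begin{align*}
\psi_{R,\tau}(x)&=x+6\max\{0,\,x/R-s(\tau)\},\\
f_R(\tau)&=\min\Bigl\{\bar f(\tau),\ \min_{t\in[k]}\bigl(\psi_{R,\tau}(\rho(\tau,c_t))^z+y_t\bigr)\Bigr\},\qquad g_R=f_{R/2}-f_R.
\end{align*}
A center within distance $Rs(\tau)$ enters $f_R(\tau)$ with its true cost. By \eqref{eq:ceiling}, a center at distance at least $2Rs(\tau)$ can be omitted from $f_R(\tau)$ and from $f_{R/2}(\tau)$.

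\begin{lemma}\label{lem:layers}
The layers $g_R$ have the following properties.
\begin{enumerate}
\item[(a)] $0\le g_R\le KR^{z-1}u$, where $K=z8^z$.
\item[(b)] For all $\tau$ and $t$, the function $F=\bar f-\sum_R(1-3\eps R)g_R$ satisfies
\[ F(\tau)\le(1+O(\eps))\rho(\tau,c_t)^z+y_t+O(\eps)u(\tau). \]
\item[(c)] If $y=0$, then $g_R$ vanishes outside $O\bigl(kR^{-z}(1+\cost(\mu,C)/\Delta)\bigr)$ cells.
\end{enumerate}
\end{lemma}
\begin{proof}
We write $s=s(\tau)$.

(a) Since $\psi_{R,\tau}$ is non-increasing in $R$, we have $0\le g_R\le\bar f-f_R$. If $f_R(\tau)<\bar f(\tau)$, the minimum is attained by a center at distance $x<2Rs$. By \eqref{eq:ceiling}, $\bar f(\tau)-f_R(\tau)\le(x+6s)^z-x^z\le6zs(8Rs)^{z-1}$.

(b) Let $x=\rho(\tau,c_t)$. If $x>R^\ast s$, then $s<6\eps x$, and the claim follows from $F\le\bar f$ and \eqref{eq:ceiling}. Otherwise let $R'$ be the least level with $x\le R's$, so that $R's\le\max\{s,2x\}$. We drop the non-positive terms with $R>R'$ and use (a):
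\[ F(\tau)\le f_{R'}(\tau)+3\eps\sum_{R\le R'}Rg_R(\tau)\le x^z+y_t+6\eps K(R's)^z. \]

(c) The claim is trivial for $R<8$. Let $R\ge8$ and $g_R(\tau)>0$ for some $\tau\in V_i$. As $y=0$, only the nearest center matters in $f_R(\tau)$ and $f_{R/2}(\tau)$, so $\rho(\tau,C)>Rs/2$. Every point of $I_i$ then has distance at least $(R/2-2)s\ge Rs_i/4$ from $C$. By \eqref{eq:basic}, the cell contributes $\Omega(R^z\Delta/k)$ to $\cost(\mu,C)$.
\qed\end{proof}

\subsection{Covering Numbers}

Let $L=\log(Nk/\eps)$ and fix a level $R$. In this subsection $P\subseteq T$ has at most $2N$ points, and $\alpha\in(0,1]$ satisfies $1/\alpha=O(N)$. An \emph{$\alpha$-sketch} of $c\in Z$ is a vector $x\in[0,\infty]^P$ such that for each $\tau\in P$, either $|x_\tau-\rho(\tau,c)|\le\alpha s(\tau)$, or $x_\tau=\infty$ and $\rho(\tau,c)\ge2Rs(\tau)$.

The next lemma is the only place in this section where the VC dimension is used. Its first step, that a center interacts with few scales, is related to the layering argument of~\cite{CDRSS}.

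\begin{lemma}\label{lem:sketch}
If $P$ is contained in $j$ cells, there is a set of $\exp(O(D\min\{j,R\}L^2/\alpha))$ vectors that contains an $\alpha$-sketch of every $c\in Z$. There is also such a set of size $\exp(O(D_sL))$.
\end{lemma}
\begin{proof}
We encode a sketch of $c$. Let $\sigma\in P$ be nearest to $c$ and $r=\rho(\sigma,c)$. If $s(\tau)\le r/(2R)$, we can take $x_\tau=\infty$. If $s(\tau)\ge r/\alpha$, we can take $x_\tau=\rho(\tau,\sigma)$. We record $\sigma$ and the two positions at which these conditions cut the sorted list of scales of $P$. This takes $O(L)$ bits.

At most $\log(2R/\alpha)+1=O(L)$ scales remain. For each such scale $s$ we have two options. The first is to record the traces on $P$ of the balls around $c$ with radii $h\alpha s$, for $h=1,\dots,\lceil2R/\alpha\rceil$. Each trace takes $O(DL)$ bits, and together they determine valid entries for all points of scale $s$.

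The second is to record $h_i=\min\{\lfloor\rho(a_i,c)/s\rfloor,2R+1\}$ for each of the $j$ cells. If $h_i=2R+1$, the points of scale $s$ in $V_i$ get the entry $\infty$. Otherwise their distances to $c$ lie in $[(h_i-1)s,(h_i+2)s)$, so $\lceil3/\alpha\rceil$ traces determine them up to $\alpha s$. The cheaper option takes $O(\min\{j,R\}DL/\alpha)$ bits per scale, which proves the first bound.

For the second bound, consider the tests $\rho(\tau,c)<h\alpha s(\tau)$ for $\tau\in P$ and $1\le h\le\lceil2R/\alpha\rceil$. Their outcomes determine a sketch. A set of tests that is shattered by the centers contains at most one test per point, so it corresponds to a set shattered by scaled balls and has size at most $D_s$. The Sauer--Shelah lemma finishes the proof.
\qed\end{proof}

Let $\mathcal{G}_{R,j}$ consist of the zero function and all functions $g_R/(KR^{z-1}u)$, over all $C$ and $y$, that vanish outside at most $j$ cells. These functions take values in $[0,1]$. An \emph{$\alpha$-cover} of a class on $P$ is a set of vectors such that the restriction of every function to $P$ is within $\alpha$ of one of them in the maximum norm.

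\begin{lemma}\label{lem:cover}
For $j\ge1$, the class $\mathcal{G}_{R,j}$ has an $\alpha$-cover on $P$ of size $e^{H/\alpha}$, where $H=O(kD\min\{j,R\}L^2)$. The same holds with $H=O(kD_sL^2)$.
\end{lemma}
\begin{proof}
We choose the cells in one of $2^k$ ways and restrict $P$ to them. Then we choose $\alpha'$-sketches of $c_1,\dots,c_k$ from \cref{lem:sketch}. Entries above $3Rs(\tau)$ may be replaced by $\infty$. In $f_R$ and $f_{R/2}$ we substitute the sketches for the distances, and leave $\bar f$ unchanged. The terms with entry $\infty$ could be omitted anyway. As the functions $\psi$ are $7$-Lipschitz, every other term changes by at most $7z(28R)^{z-1}\alpha'u(\tau)$. For a suitable $\alpha'=\Omega(\alpha)$, the normalized layer thus changes by at most $\alpha/2$.

With the sketches fixed, the new value at $\tau$ lies in $[-1/2,3/2]$. It is the difference of two minima, each over at most $k+1$ affine functions of the $O(kL)$ real parameters $y_t$ and $b_G$. For each $\tau$, take all differences of two of these functions and subtract $h\alpha/2$, for all integers $|h|\le4/\alpha$. The signs of the resulting $O(Nk^2/\alpha)$ affine functions determine which terms attain the minima, and all values up to $\alpha/2$. Since $m$ affine functions of $q$ variables have at most $(2m+1)^q$ sign patterns, there are $\exp(O(kL^2))$ possibilities.
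\qed\end{proof}

\subsection{Coresets by Relative Approximation}

The analysis in~\cite{BR} rests on relative approximations of range spaces. We need a version that tolerates the factor $1/\alpha$ in \cref{lem:cover}. It follows by chaining an offset Rademacher process, a technique from learning theory~\cite{LRS}.

\begin{lemma}\label{lem:chain}
Let $X_1,\dots,X_M$ be independent random points of $T$, where $M\ge2$. Let $\mathcal{G}\ni0$ be a class of functions $T\to[0,1]$ and $H\ge1$. Suppose that $\mathcal{G}$ has an $\alpha$-cover of size $e^{H/\alpha}$ on every set of at most $M$ points, for all $\alpha\in[1/(2M),1]$. Let $S(g)=\sum_lg(X_l)$ and $\theta\in(0,1]$. Then
\[ \xi=\sup_{g\in\mathcal{G}}\Bigl(|S(g)-\E S(g)|-\theta\bigl(S(g)+\E S(g)\bigr)\Bigr) \]
is non-negative, and $\E\xi=O(H\log^2(M)/\theta)$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E\xi$ does not decrease if we replace $\E S(g)$ by the sum over an independent copy of the sample. Swapping $X_l$ with its copy changes neither the distribution nor the subtracted term. For a uniformly random $\chi\in\{-1,1\}^M$ we obtain
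\[ \E\xi\le2\E\sup_g\bigl(|\langle\chi,g\rangle|-\theta S(g)\bigr), \]
where $g$ is identified with the vector $(g(X_l))_l$. We now fix the sample.

Let $m=\lceil\log M\rceil$ and $g^0=0$. For $h\in[m]$, take a vector of the $2^{-h}$-cover that is within $2^{-h}$ of $g$, subtract $2^{-h}$, and replace negative entries by zero. The result $g^h$ satisfies $\max\{0,g-2^{1-h}\}\le g^h\le g$. So the increment $v=g^h-g^{h-1}$ has $|v_l|\le\min\{2^{2-h},g(X_l)\}$, and $\|v\|_2^2\le2^{2-h}S(g)$. With $\lambda=\theta2^{h-1}/m$ this reads $\lambda\|v\|_2^2/2\le\theta S(g)/m$.

There are at most $\exp(2^{h+1}H)$ possible increments, and each of them satisfies $\E\exp(\pm\lambda\langle\chi,v\rangle-\lambda^2\|v\|_2^2/2)\le1$. Therefore
\[ \E\sup_g\Bigl(|\langle\chi,g^h-g^{h-1}\rangle|-\frac{\theta}{m}S(g)\Bigr)\le\frac{\ln2+2^{h+1}H}{\lambda}\le\frac{5mH}{\theta}. \]
We sum over $h$ and add $|\langle\chi,g-g^m\rangle|\le2$.
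\qed\end{proof}

\begin{theorem}\label{theo:upper}
With probability at least $9/10$, \cref{algo} returns
\begin{enumerate}
\item[(a)] an $O(\eps)$-coreset, for a suitable $N=\Theta(kD\eps^{-2}\Phi\log^7(kD/\eps))$;
\item[(b)] a capacitated $O(\eps)$-coreset, for a suitable $N=\Theta(kD\eps^{-2}\Psi\log^7(kD/\eps))$;
\item[(c)] a capacitated $O(\eps)$-coreset, for a suitable $N=\Theta(kD_s\eps^{-\max\{2,z\}}\log^7(kD_s/\eps))$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\tau$ in a part $G$, let $\beta(\tau)=NU_G/(Un_G)\le1$. If $g=g_R/(KR^{z-1}u)$ and $S$ is the sum over all draws, then
\[ \tilde\mu(g_R)=\frac{KR^{z-1}U}{N}\,S(\beta g)\qquad\text{and}\qquad\E\tilde\mu(g_R)=\mu(g_R). \]
Multiplication by $\beta$ does not increase the size of covers. We apply \cref{lem:cover,lem:chain} to $\beta\mathcal{G}_{R,j}$ with $\theta=\eps R$, for all levels $R$ and all powers of two $j\le2k$. These are $O(L^2)$ classes. By Markov's inequality and a union bound, the following holds with probability at least $9/10$ for all $C$, $y$ and $R$ simultaneously. If $g_R$ is non-zero in exactly $j$ cells, then
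\[ |\tilde\mu(g_R)-\mu(g_R)|\le\eps R\bigl(\tilde\mu(g_R)+\mu(g_R)\bigr)+\eta_R, \]
where
\begin{equation}\label{eq:eta}
\eta_R=O\Bigl(\frac{L^6kU}{\eps N}\,R^{z-2}\,D\min\{j,R\}\Bigr).
\end{equation}
For (c) we use $D_s$ in place of $D\min\{j,R\}$. Let $(\nu,\nu')$ be either of the pairs $(\mu,\hat\mu)$ and $(\hat\mu,\mu)$. By the first claim of \cref{lem:mass},
\begin{equation}\label{eq:relative}
\nu(g_R)\ge(1-3\eps R)\,\nu'(g_R)-\eta_R.
\end{equation}

Now fix $C$, and in cases (b) and (c) also $\kappa$. We abbreviate the two costs by $\cost(\nu)$ and $\cost(\nu')$, and let $\pi$ be an optimal assignment for $\nu$. In cases (b) and (c), linear programming duality provides prices $y$ such that $\cost(\nu)=\nu(f)-\langle y,\kappa\rangle$ and $\pi$ assigns each $\tau$ only to centers attaining the minimum in $f(\tau)$. In case (a) the same holds with $y=0$, reading $\langle y,\kappa\rangle$ as zero.

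We first compare $f$ with $f_{R^\ast}$. On inner rings $f\le\bar f$, and hence $f\le f_{R^\ast}$. For each $i$, choose $\sigma\in I_i$ and $t$ with $\pi(\sigma,t)>0$ such that $m_i=\rho(\sigma,c_t)^z$ is minimal. Then $\sum_i\nu(I_i)m_i\le\cost(\nu)$ and $y_t\le f(\sigma)\le b_{I_i}$. For $\tau\in O_i$ we get
\[ f(\tau)\le\bigl(2s(\tau)+\rho(\sigma,c_t)\bigr)^z+y_t\le\bar f(\tau)+2^zm_i, \]
and thus $f\le f_{R^\ast}+2^zm_i$ on $O_i$. As $\nu(O_i)\le2\eps\nu(I_i)$, it follows that
\[ \nu(f)\le\nu(f_{R^\ast})+O(\eps)\cost(\nu). \]
Next, by \eqref{eq:exact} and \eqref{eq:relative},
\[ \nu(f_{R^\ast})=\nu(\bar f)-\sum_R\nu(g_R)\le\nu'(F)+\sum_R\eta_R. \]
Summing \cref{lem:layers}(b) against an optimal assignment for $\nu'$ gives
\[ \nu'(F)\le(1+O(\eps))\cost(\nu')+\langle y,\kappa\rangle+O(\eps U). \]
The last three inequalities combine to
\begin{equation}\label{eq:final}
(1-O(\eps))\cost(\nu)\le(1+O(\eps))\cost(\nu')+O(\eps U)+\sum_R\eta_R.
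\end{equation}

We have $U=O(\Delta)=O(\cost(\mu))$, and \eqref{eq:final} holds for both orders of $\mu$ and $\hat\mu$. It remains to show $\sum_R\eta_R=O(\eps\cost(\mu))$. There are $O(L)$ levels, and $L$ is of the order of the logarithm in the definition of $N$. In case (b), $R^{z-2}\min\{k,R\}\le\Psi$ for $1\le R\le1/\eps$, so \eqref{eq:eta} sums to $O(\eps U)$. In case (c) we use $R^{z-2}\le\max\{1,\eps^{2-z}\}$. In case (a), \cref{lem:layers}(c) yields
\[ R^{z-2}\min\{j,R\}=O\Bigl(\frac{\cost(\mu)}{\Delta}\Bigr)\cdot\min\{R^{z-1},k/R^2\}. \]
The minimum is at most $\eps^{1-z}$. It is also at most $k^{(z-1)/(z+1)}$, the common value of its terms at $R=k^{1/(z+1)}$. So it is at most $\Phi$, and the claim follows.
\qed\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We build a space in which a center meets $j$ clusters at $j$ different radii, and makes an independent choice at each radius. A ball reveals only one of these choices, whereas the cost depends on all of them. Let $c_0=4^{-z}/16$.

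\begin{lemma}\label{lem:lower}
Let $j\le R$ and $p$ be positive integers, and let $b\ge1$ be a power of two with $\eps R\sqrt b\le c_0$. Put $M=\lceil R^z\rceil$ and $k'=\lceil k/2\rceil$. In each of the following cases there are a finite metric space $X=Z$ and a set $T=Y$ of $Mjk'pb$ points of unit weight, such that the balls have VC dimension at most $2p\log(2b)+4$ and the stated bound holds.
\begin{enumerate}
\item[(a)] If $j(M-1)\le k/2$: every $\eps$-coreset has size greater than $|T|/2$.
\item[(b)] If $j\le k/2$: every capacitated $\eps$-coreset has size greater than $|T|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The space.} Let $T=[M]\times[j]\times[k']\times[p]\times[b]$. Fixing the first coordinate defines a \emph{sheet}, fixing the first three a \emph{sector}, and fixing the first four a \emph{block}. The second coordinate of a point is its \emph{height}. A \emph{cluster} is obtained by fixing sheet and height in case (a), and only the height in case (b). To every cluster we add one new point of the same height, its \emph{hub}.

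Fix a Hadamard matrix of order $b$, and call its rows and their negatives \emph{patterns}. A subset of a sector is \emph{admissible} if in every block it is the set of positive entries of a pattern. A sector has $2^{D'}$ admissible subsets, where $D'=p\log(2b)\ge1$. For every set $A$ that is a union of $j$ admissible sets, one of each height, we add $|T|$ further points to $X$, the \emph{probes} of $A$.

Distinct points of one cluster have distance $1$. A probe of $A$ has distance $2R+2i-\one(x\in A)$ from every cluster point $x$ of height $i$. All other pairs have distance $4R$. The distances other than $1$ lie in $[2R,4R]$, and the distances from two points of a cluster to a third point differ by at most $1$. So the triangle inequality holds.

\emph{The VC dimension.} A ball around a cluster point meets $T$ in the empty set, a single point, a cluster, or $T$. A ball around a probe meets $T$ in all points below some height $i\le j+1$, possibly together with one admissible set of height $i$. A set of $q\ge1$ points meets at most $q$ sectors, so it has at most $q2^{D'}+3q+1\le q2^{D'+2}$ traces. If it is shattered and $q\ge4$, then $2^{q/2}\le2^q/q\le2^{D'+2}$. Hence $q\le2D'+4$.

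\emph{Two solutions.} Let $\mu$ be the counting measure on $T$, and suppose that $\nu$ is a coreset of size at most $|T|/2$. Let $n_0=|T|/M$. In some sheet $T_0$, at least $n_0/2$ points are missing from the support of $\nu$. Let $x=\mu-\nu$, and consider a block $B\subseteq T_0$ with $n_B$ missing points. By orthogonality of the rows, there is a pattern $\chi$ on $B$ with
\begin{equation}\label{eq:hadamard}
\sum_{\tau\in B}x(\tau)\chi(\tau)\ge\Bigl(\sum_{\tau\in B}x(\tau)^2\Bigr)^{1/2}\ge\sqrt{n_B}\ge n_B/\sqrt b.
\end{equation}
These patterns define $\chi\colon T_0\to\{-1,1\}$. For $t\in[k']$, let $A_t^\pm$ consist of the points of $T_0$ with third coordinate $t$ and $\chi=\pm1$. The solution $C^\pm$ contains one probe of each $A_t^\pm$, chosen outside the support of $\nu$. In case (a) it also contains the $j(M-1)$ hubs of the other sheets, and in case (b) all $j$ hubs. These are at most $k$ centers, and we repeat one if necessary.

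In case (a) all prices are zero. In case (b) the probes have price zero and the hub of height $i$ has price $m_i-1$, where $m_i$ is the average of $(2R+2i)^z$ and $(2R+2i-1)^z$. Note that $m_i$ differs from both numbers by at least $R^{z-1}/2$. Let $f^\pm=\min_{c\in C^\pm}(\rho(\cdot,c)^z+y_c)$. We claim that
\begin{equation}\label{eq:preserved}
|x(f^\pm)|\le\eps\bigl(|T|+n_0(4R)^z\bigr)\le\eps n_0R^z(2+4^z).
\end{equation}
In case (a) this is the coreset property, because the points outside $T_0$ have cost $1$. In case (b), observe that $\nu(f^\pm)=\min_\kappa(\cost(\nu,C^\pm,\kappa)+\langle y,\kappa\rangle)$. The coreset property therefore gives $\mu(f^\pm_{1-\eps})\le\nu(f^\pm)\le\mu(f^\pm_{1+\eps})$, where $f_\theta^\pm=\min_c(\theta\rho(\cdot,c)^z+y_c)$. Passing from $\theta=1$ to $\theta=1\pm\eps$ changes each term by at most $\eps(4R)^z\le R^{z-1}/2$. At a point of $T\setminus T_0$ of height $i$, the term of its own hub equals $m_i$ and changes by $\eps$, while all other terms stay at least $m_i$. So the minimum changes by at most $\eps$ there, and \eqref{eq:preserved} follows.

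On $T$ and on the support of $\nu$, the functions $f^+$ and $f^-$ differ only in $T_0$. On each block of $T_0$ we have $f^--f^+=\gamma\chi$ for a constant $\gamma\ge R^{z-1}/2$. By \eqref{eq:hadamard} and \eqref{eq:preserved},
\[ \frac{R^{z-1}n_0}{4\sqrt b}\le x(f^--f^+)\le2\eps n_0R^z(2+4^z). \]
This implies $\eps R\sqrt b\ge4^{-z}/12>c_0$, a contradiction.
\qed\end{proof}

\begin{theorem}\label{theo:lower}
The lower bounds of \cref{theo:main,theo:cap} hold for all $\eps\le c_0$.
\end{theorem}
\begin{proof}
Without capacities, let $j=R=\max\{1,\lfloor\min\{(k/2)^{1/(z+1)},c_0/\eps\}\rfloor\}$. Then $j(M-1)$ is zero if $R=1$, and at most $R^{z+1}\le k/2$ otherwise. With capacities, let $R=\lfloor\min\{k,c_0/\eps\}\rfloor$ if $z\le2$ and $R=\lfloor c_0/\eps\rfloor$ if $z>2$, and let $j=\min\{R,\lfloor k/2\rfloor\}$. Then $R^{z-2}j$ is $\Omega(\Phi)$ and $\Omega(\Psi)$, respectively.

Let $b$ be the largest power of two that is at most $(c_0/(\eps R))^2$, and let $p=\lfloor(D-4)/(2\log(2b))\rfloor$. If $D\ge4\log(1/\eps)$, then $p\ge1$ and $p=\Omega(D/\log(1/\eps))$. \Cref{lem:lower} gives VC dimension at most $D$ and the lower bound $\Omega(kp\eps^{-2}R^{z-2}j)$.

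If $k\ge\eps^{-z-1}$, or $k\ge\eps^{-1}$ with capacities, then $j=R=\lfloor c_0/\eps\rfloor$. Here we take $b=1$ and $p=\lfloor(D-4)/2\rfloor$, which yields $\Omega(kD\eps^{-z-1})$ for all $D\ge6$.
\qed\end{proof}

The distinction between $Y$ and $X$ is not essential here. There are only $O(|T|)$ distinct balls around cluster points, and a ball around a probe contains no other probe unless it is all of $X$. So any $q$ points of $X$ have $O(|T|+q^22^{D'})$ traces, and for $Y=Z=X$ the VC dimension is $O(D+\log(k/\eps))$.

\section{Subquadratic Coresets for Constant $k$ and $D$}
\label{sec:const}

In this section hidden constants may also depend on $k$ and $D$. The sets $\{\tau\mid\rho(\tau,C)\ge r\}$ are intersections of $k$ complements of balls. Applying the classical discrepancy bound~\cite{MWW} to them gives the exponent $2kD/(kD+1)$. We show that $k$ need not enter the exponent. The idea is to apply the chaining decomposition of Matou\v{s}ek~\cite{Mat95} recursively, inside each of its own pieces.

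We use two known results. By Haussler's packing lemma~\cite{Haussler}, in a range space of VC dimension at most $D$ on $m$ points, a family of ranges with pairwise symmetric differences larger than $\delta m$ has $O(\delta^{-D})$ members. Beck's partial coloring lemma~\cite[Lemma 4.13]{MatBook} concerns two families $\mathcal{F},\mathcal{M}$ on $n$ points, where $\prod_{F\in\mathcal{F}}(|F|+1)\le2^{(n-1)/5}$ and all sets of $\mathcal{M}$ have size at most $s$. It provides a coloring with values in $\{-1,0,1\}$ and at least $n/10$ non-zero values, whose sum is zero on each set of $\mathcal{F}$ and at most $\sqrt{2s\ln(4|\mathcal{M}|)}$ in absolute value on each set of $\mathcal{M}$.

\begin{lemma}\label{lem:disc}
Let $(P,\mathcal{R})$ be a finite range space of VC dimension at most $D$ with $P\in\mathcal{R}$, let $\mu$ be a measure on $P$, and $\eta\in(0,1/2]$. There is a measure $\nu$ on $P$, supported on $O(\eta^{-2D/(D+1)}\log^{O(k)}(1/\eta))$ points, such that $|\nu(Q)-\mu(Q)|\le\eta\mu(P)$ for every intersection $Q$ of $k$ ranges.
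\end{lemma}
\begin{proof}
Consider a set $F$ of $m\ge1$ points. Let $\mathcal{N}_0=\{\emptyset\}$. For $1\le i\le\lfloor\log m\rfloor+1$, let $\mathcal{N}_i$ be a maximal family of traces on $F$ with pairwise symmetric differences larger than $m/2^i$. The last family contains all traces. Every $Q\in\mathcal{N}_i$ has a parent $Q'\in\mathcal{N}_{i-1}$ that differs from it in at most $m/2^{i-1}$ points. We call the non-empty sets among $Q\setminus Q'$ and $Q'\setminus Q$ the \emph{pieces} of $F$. The indicator of any trace on $F$ is a signed sum of $O(\log(2m))$ indicators of pieces. By the packing lemma, the $D$-th powers of the sizes of all pieces sum to $O(m^D\log(2m))$.

Now take $n\ge2$ points of $P$, with repetitions allowed. Form their pieces, then the pieces of these pieces, and so on for $k$ rounds. Let $\mathcal{H}$ be the family from the last round. By induction, every intersection of $k$ ranges is a signed sum of $O(\log^kn)$ members of $\mathcal{H}$, and
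\[ \sum_{F\in\mathcal{H}}|F|^D=O(n^D\log^kn). \]
So $|\mathcal{H}|$ is polynomial in $n$. Moreover, for some $s=O(n^{1-1/D}\log^{k+1}n)$, at most $(n-1)/(5\log(n+1))$ members have size greater than $s$. We apply Beck's lemma with these members as $\mathcal{F}$ and the others as $\mathcal{M}$. Repeating the whole argument $O(\log n)$ times on the uncolored points gives a full coloring, under which every intersection of $k$ ranges has discrepancy $O(n^{1/2-1/(2D)}\log^{O(k)}n)$.

Finally, we approximate $\mu/\mu(P)$ by the uniform distribution on a large multiset, and halve this multiset repeatedly along such colorings, as in~\cite{MWW}. The relative errors sum to a constant times that of the last step. At size $n$ the error is thus $O(n^{-1/2-1/(2D)}\log^{O(k)}n)$, which proves the claim.
\qed\end{proof}

To pass from ranges to costs, we merge cheap rings in the manner of~\cite{BCJ}.

\begin{theorem}\label{theo:constupper}
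Every input has an $\eps$-coreset of size $O(\eps^{-2D/(D+1)}\log^{O(k)}(1/\eps))$.
\end{theorem}
\begin{proof}
We may assume $|T|>k$. Then the infimum of the costs is positive, and we can choose $a_1,\dots,a_k$ in $Z$. We use all rings of \cref{subsec:rings}, including those inside the sets $O_i$, and write $u_G$ for the value of $u$ on a ring $G$. Let $e(\tau)=\rho(\tau,a_i)^z$ for $\tau\in V_i$. Outside the cores, $2^{-z}u\le e\le u$. A ring is \emph{heavy} if $U_G\ge\eps U$ and \emph{light} otherwise. By \eqref{eq:basic}, the cores are heavy once $\eps$ is small enough.

To each heavy ring we apply \cref{lem:disc}, with the complements of balls as ranges and $\eta_G=2^{-z-1}\eps U/U_G$. If $G$ is not a core, integrating over the level sets of $e$ shows that $\mu(e\one_G)$ is preserved up to a factor $1\pm2^z\eta_G$. We rescale the weights by $1\pm O(\eta_G)$ to preserve it exactly.

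In each cell we sort the light rings by scale and cut this list into batches. The values $U_G$ in a batch sum to at most $2\eps U$ and, except in the last batch, to at least $\eps U$. Each batch is replaced by one of its points, weighted such that the sum of $e$ over the batch is preserved.

Let $\nu$ be the resulting measure. There are at most $k+1/\eps$ batches. Since $\sum_GU_G=U$ and $2D/(D+1)\ge1$, the size of $\nu$ is as claimed. Also $\nu(u)=O(U)$, and $\nu$ has two further properties.
\begin{enumerate}
\item[(i)] On every ring $G$, the error on each set $\{\tau\in G\mid\rho(\tau,C)\ge r\}$ is $O(\eps U/u_G)$. For a light ring, both measures are that small.
\item[(ii)] On any run of consecutive rings of one cell that excludes the core, the error on $e$ is $O(\eps U)$, because at most two batches are cut.
\end{enumerate}

Fix $C$, let $f=\rho(\cdot,C)^z$, and let $r_i=\rho(a_i,C)$. On a ring of scale $s$ in $V_i$ we have $f\le(r_i+s)^z$. By (i), the error on $f$ in this ring is $O(\eps U(1+r_i^z/s^z))$. For the rings with $s\le r_i$ these errors form a geometric series, whose sum is $O(\eps Ur_i^z/s_i^z)=O(\eps W_ir_i^z)$ by \eqref{eq:basic}. The triangle inequality gives $\sum_iW_ir_i^z=O(\cost(\mu,C)+\Delta)$.

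Call a ring with $s>r_i$ \emph{active} if it is the core, if $s\le r_i/\eps$, or if $\eps s<\rho(a_i,c_t)\le3s$ for some $t$. There are $O(\log(1/\eps))$ active rings, each with error $O(\eps U)$. For any other ring with $s>r_i$, some center is within $\eps s$ of $a_i$, and every center is either that close or farther than $3s$. Hence $|f-e|=O(\eps u)$ on it. These rings form $O(\log(1/\eps))$ runs, so by (ii) their total error is $O(\eps U\log(1/\eps))$.

Altogether, $\nu$ is an $O(\eps\log(1/\eps))$-coreset, and we rescale $\eps$.
\qed\end{proof}

For the lower bound we use a theorem of Alexander~\cite{Alexander}. Let real weights $x$ of sum zero be placed on a finite subset of $\mathbb{R}^D$ with minimum distance $\delta_1$ and diameter $\delta_2$. Then some open halfspace $Q$ has $|x(Q)|=\Omega(\sqrt{\delta_1/\delta_2}\,\|x\|_2)$.

\begin{theorem}\label{theo:constlower}
For all $k,D\ge1$ there are inputs with VC dimension at most $D$, all of whose $\eps$-coresets have size $\Omega(\eps^{-2D/(D+1)})$.
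\end{theorem}
\begin{proof}
Since centers may be repeated, it suffices to treat $k=1$. Let $Y=T=[m]^D$ with unit weights and $n=m^D$. Let $\mathcal{Q}$ consist of the traces on $T$ of the open halfspaces below non-vertical hyperplanes. This family contains $\emptyset$ and $T$. Its VC dimension is at most $D$, because the affine functions of $D-1$ variables form a vector space of dimension $D$. For each $Q\in\mathcal{Q}$, the set $Z$ contains $n$ centers at distance $1$ from the points of $Q$. All other distances in $X=T\cup Z$ are $2$. The balls of \cref{def:vc} are exactly the members of $\mathcal{Q}$.

Suppose that $\nu$ is an $\eps$-coreset of size at most $n/2$, and let $x=\mu-\nu$ on $T$. We compare a center for $Q$ with a center for $\emptyset$, both outside the support of $\nu$. This gives $(2^z-1)|x(Q)|\le2^{z+1}\eps n$, so $|x(Q)|\le4\eps n$. Let $x'=x-x(T)/n$. Every halfspace cuts out a member of $\mathcal{Q}$ or the complement of one, so $x'$ has absolute sum at most $12\eps n$ on it. At least half of the entries of $x'$ are at least $1/2$. By Alexander's theorem, $\eps n=\Omega(n^{1/2-1/(2D)})$. This is false when $n$ is a sufficiently small constant multiple of $\eps^{-2D/(D+1)}$.
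\qed\end{proof}

\section{Coresets for Clustering under the Fr\'echet Distance}
\label{sec:frechet}

Let $\mathbb{X}^d_m$ be the set of polygonal curves $[0,1]\to\mathbb{R}^d$ with at most $m$ vertices. Their Fr\'echet distance is $d_F(\sigma,\tau)=\inf_h\max_t\|\sigma(t)-\tau(h(t))\|$, where $h$ ranges over the increasing bijections of $[0,1]$. We identify curves at distance zero, and take $Y=\mathbb{X}^d_m$ and $Z=\mathbb{X}^d_\ell$. In this setting the balls have VC dimension $O(d\ell\log(\ell m))$~\cite{BD,CH}. On a finite set, every non-empty trace of an open ball is the trace of a closed ball, so the bound applies to open balls too.

The scaled VC dimension, about which Buchin and Rohde asked, can be bounded by spending one additional coordinate.

\begin{lemma}\label{lem:lift}
The VC dimension of scaled Fr\'echet balls in $\mathbb{R}^d$ is at most that of ordinary Fr\'echet balls in $\mathbb{R}^{d+1}$, for the same $m$ and $\ell$.
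\end{lemma}
\begin{proof}
Let a finite set $P$ be shattered by finitely many ranges $\{\tau\mid v(\tau)d_F(\tau,\sigma)<r\}$, and let $\eta>0$. To each $\tau\in P$ we append the constant coordinate $\eta/v(\tau)^2$. To the center $\sigma$ of a range with radius $r$ we append the constant coordinate $h=r^2/(2\eta)$. The lifted curves satisfy
\[ d_F(\tau',\sigma')^2=d_F(\tau,\sigma)^2+h^2-\frac{r^2}{v(\tau)^2}+\frac{\eta^2}{v(\tau)^4}. \]
If $\eta$ is small enough, then for each of the finitely many pairs we have $d_F(\tau',\sigma')<h$ if and only if $v(\tau)d_F(\tau,\sigma)<r$. So the lifted set is shattered by ordinary balls.
\qed\end{proof}

Hence $D_s=O(d\ell\log(\ell m))$, and \cref{theo:frechet} follows from \cref{theo:upper}(c).

\section{Conclusion}

We determined, up to logarithmic factors, the coreset size that a bound on the VC dimension of balls guarantees. With or without capacities, our bounds match whenever $D\ge4\log(1/\eps)$, and for every $D\ge6$ once $k$ is a large enough power of $\eps^{-1}$. Without capacities they also match for constant $k$ and $D$. Comparing \cref{theo:upper}(c) with \cref{theo:main} shows that a bound for scaled balls is strictly more useful for $k$-means than a bound for ordinary balls: it saves a factor of up to $\eps^{-1}$.

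For constant $D$, our results do not describe the transition from $\eps^{-2D/(D+1)}$ at constant $k$ to $k\eps^{-z-1}$ at large $k$. They also leave open the optimal exponent for capacitated $k$-median when $k$ and $D$ are both constant. We have made no attempt to minimize the logarithmic factors.

\end{document}
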